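# On the Gap Between the Pseudo-Dimensional and Alexandrov Widths of Univariate Smooth and Analytic Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Maiorov and Ratsaby proved that, on a Sobolev class, the width $\rho_n$ defined by manifolds of pseudo-dimension $n$ has the same order as the Alexandrov width $a_n$. We show that this agreement is not uniform in the smoothness, and that it fails for analytic functions, even in Hilbert space. Let $1\le q<\infty$. For periodic functions of one variable, analytic in a strip, with the class and the error both measured in $L_q$, we prove
$$c\,n^{-1/q}\le \rho_n/a_n\le C e^{-c\sqrt{\log n}}.$$
For the univariate periodic Sobolev class $\widetilde W^r_q$ in $L_q$ and all $n\ge 2r$, we prove
$$c\,(r\log(r+1))^{-1/q}\le \rho_n/a_n\le C e^{-c\sqrt{\log r}},$$
with constants independent of $r$ and $n$. Thus finite pseudo-dimension gains an unbounded factor over all linear and continuous methods, and the gain is at most polynomial. Its exact order remains open.

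*AMS classification:* 41A46, 41A25, 42A10.
*Key words and phrases:* Nonlinear widths, Pseudo-dimension, Analytic functions, Zeros of trigonometric polynomials.

## 1. Introduction

Kolmogorov [10] introduced widths in 1936 and computed them for Sobolev classes of one variable in $L_2$. The topological arguments of Tikhomirov [16] and of DeVore, Howard, and Micchelli [4] show that the same values govern all nonlinear methods whose parameters depend continuously on the function. Ratsaby and Maiorov [13] replaced continuity by a combinatorial restriction taken from statistics.

**Definition 1** (Pseudo-Dimension)**.** A class $\mathcal H$ of real functions *shatters* the points $x_1,\dots,x_n$ if there are thresholds $v_1,\dots,v_n$ such that every subset of $\{1,\dots,n\}$ equals $\{j:h(x_j)>v_j\}$ for some $h\in\mathcal H$. The pseudo-dimension $\dim_p(\mathcal H)$ is the supremum of the sizes of shattered sets. Vectors in $\mathbf R^N$ are regarded as functions on $\{1,\dots,N\}$.

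**Definition 2** (Widths)**.** For $\mathcal K\subset L_q$ put
$$\operatorname{dist}(\mathcal K,\mathcal H,L_q)=\sup_{f\in\mathcal K}\inf_{h\in\mathcal H}\|f-h\|_q,\qquad \rho_n(\mathcal K,L_q)=\inf_{\dim_p(\mathcal H)\le n}\operatorname{dist}(\mathcal K,\mathcal H,L_q),$$
where the members of $\mathcal H$ are measurable and defined everywhere. As in [11], the Alexandrov width $a_n(\mathcal K,L_q)$ is the infimum of $\sup_{f\in\mathcal K}\|f-M(R(f))\|_q$ over continuous maps $R:\mathcal K\to\mathbf R^n$ and arbitrary maps $M:\mathbf R^n\to L_q$.

Maiorov and Ratsaby [11] proved that $\rho_n(W_p^{r,d},L_q)\asymp n^{-r/d}$ when $r/d>(1/p-1/q)_+$. This is also the order of $a_n$, so the two kinds of approximation are equally powerful there. Later work treats mixed smoothness [6], [7], general bounded classes [1], and Sobolev classes on Riemannian manifolds [15].

The lower bound of [11] rests on Haussler's packing estimate [8] and loses a constant factor in the index $n$. Its ratio to the upper bound is therefore exponentially small in $r$. For analytic functions such a loss changes the exponent of convergence. In this paper we compare $\rho_n$ with $a_n$ at the same index.

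**Example.** On a finite domain a gap is easy to produce. The vectors in $\mathbf R^N$ with at most $n<N$ nonzero coordinates have pseudo-dimension $n$. They approximate the Euclidean unit ball within $\sqrt{1-n/N}$, whereas $a_n=1$. ■

On a continuum one has to prevent the shattering of all point configurations at once. We do this by counting zeros on the circle $\mathbf T=\mathbf R/2\pi\mathbf Z$.

**Property 1.** *Let $\mathcal H\subset C(\mathbf T)$. If the difference of any two distinct members of $\mathcal H$ has at most $2m-2$ zeros, then $\dim_p(\mathcal H)\le 2m-1$.*

Indeed, if $2m$ points are shattered, take the two members that realize the two alternating patterns. Their difference strictly alternates in sign, so it has at least $2m$ zeros.

Give $\mathbf T$ its normalized measure. Let $\mathcal T_j$ be the space of real trigonometric polynomials of degree at most $j$, and let $E_j(f)$ be the $L_q$-distance from $f$ to $\mathcal T_{j-1}$. For an integer $r\ge1$ and a number $\beta>0$, consider the real classes
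$$\widetilde W_q^r=\{f:\|f^{(r)}\|_q\le1\},\qquad \mathcal A_q^\beta=\Big\{f:\ \hat f(j)=\frac{\hat\varphi(j)}{\cosh\beta j},\ \|\varphi\|_q\le1\Big\}.$$
The second is the classical class of functions analytic in $|\operatorname{Im}w|<\beta$ whose real part has boundary values $\varphi$.

We use Favard's inequality
$$E_j(f)\le K_rj^{-r}E_j(f^{(r)}),\qquad K_r\le\pi/2, \tag{1}$$
where $K_r$ is the Favard constant. For $n\in\{2m-1,2m\}$ it is classical that
$$m^{-r}\le a_n(\widetilde W^r_q,L_q)\le\tfrac\pi2m^{-r},\qquad a_n(\mathcal A^\beta_q,L_q)\asymp e^{-\beta m}. \tag{2}$$
The upper bounds come from linear methods with values in $\mathcal T_{m-1}$. The lower bounds follow from Borsuk's theorem, since each class contains a ball of $\mathcal T_m$ of the stated radius. The Kolmogorov widths also satisfy (2), and for $q=2$ both widths equal $m^{-r}$ and $1/\cosh\beta m$, respectively. See [4], [5], [12].

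## 2. Main Results

In both theorems $1\le q<\infty$ and $n\in\{2m-1,2m\}$.

**Theorem 1** (Lower Bound)**.** *There are constants $c_1=c_1(q)>0$ and $c_2=c_2(q,\beta)>0$ such that*
$$\rho_n(\widetilde W^r_q,L_q)\ge \frac{c_1\,m^{-r}}{(r\log(r+1))^{1/q}}\quad(m\ge r),\qquad \rho_n(\mathcal A^\beta_q,L_q)\ge \frac{c_2\,e^{-\beta m}}{m^{1/q}}\quad(m\ge1).$$

**Theorem 2** (Upper Bound)**.** *There are absolute constants $c_3,c_4>0$ and a constant $c_5=c_5(\beta)$ such that*
$$\rho_n(\widetilde W^r_q,L_q)\le c_3\,e^{-c_4\sqrt{(\log r)/q}}\,m^{-r}\quad(m\ge r),$$
$$\rho_n(\mathcal A^\beta_q,L_q)\le c_5\,e^{-c_4\sqrt{(\log m)/q}}\,e^{-\beta m}\quad(m\ge1).$$

For $\mathcal A_q^\beta$ it follows that $\rho_n^{1/n}\to e^{-\beta/2}$, while $\rho_n/a_n$ tends to zero faster than every power of $1/\log n$. We know of no earlier proof of either statement.

The theorems also locate the constants of [11] when $d=1$ and $p=q<\infty$. Recall that $W_q^{r,1}$ consists of the functions on $[0,1]$ with $\|f^{(j)}\|_q\le1$ for $0\le j\le r$.

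**Corollary.** *For $1\le q<\infty$ and $n\ge n_0(r,q)$,*
$$c(q)\,(r\log(r+1))^{-1/q}\le(\pi n)^r\rho_n(W_q^{r,1},L_q)\le Ce^{-c_4\sqrt{(\log r)/q}},$$
*with $C$ absolute, whereas $(\pi n)^ra_n(W_q^{r,1},L_q)\ge1/e$.*

The restriction $q<\infty$ is necessary: in Section 3.3 we note that $\rho_{2m-1}(\widetilde W_\infty^r,L_\infty)=K_rm^{-r}$. We do not know which of the two theorems is closer to the truth, or whether Theorem 2 has an analogue in several variables.

The manifold in Theorem 2 consists of polynomials of degree slightly above $m$. They are perturbed so that any difference of degree at least $m$ has many nonreal zeros. The perturbations are lacunary sums. A sum of $L$ bounded lacunary terms typically has size $\sqrt L$, yet it can move an analytic function by order $L$ along a suitable path. The same contrast underlies the theorem of G. and M. Weiss [17] on the values of lacunary power series. We also use Azuma's inequality for multiplicative systems [2] and truncation by outer functions, as in Bourgain [3].

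The proof of Theorem 1 adapts the induction of Haussler and Long [9], keeping track of coordinate projections in the spirit of Rudelson and Vershynin [14].

## 3. Proofs

The letters $c,C$ denote positive absolute constants that may change from line to line. No attempt is made to optimize them.

### 3.1. *Proof of Theorem* 1

Write $\pi_I$ for the projection onto the coordinates in $I$.

**Claim 1.** *Let $0\le n\le N$, and let $G\subset\mathbf Z^N$ be finite with $\dim_p(G)\le n$. Then $|G|\le\sum_{|I|=n}|\pi_IG|$.*

**Proof.** The cases $n=0$ and $n=N$ are clear. Otherwise we use induction on $N$. Let $G'$ be the projection of $G$ onto the first $N-1$ coordinates. Let $G_t$ be the set of $x\in G'$ such that $(x,t)\in G$ and $(x,t')\in G$ for some $t'<t$. Then $|G|=|G'|+\sum_t|G_t|$.

If $G_t$ shatters $I$, then $G$ shatters $I\cup\{N\}$, with last threshold $t-\frac12$. Hence $\dim_p(G_t)\le n-1$. Apply the induction hypothesis to $G'$ and to each $G_t$, and use $\sum_t|\pi_IG_t|\le|\pi_{I\cup\{N\}}G|$. ■

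**Claim 2.** *Let $X$ be a Gaussian vector in $\mathbf R^N$ in which each coordinate has conditional variance at least $\sigma^2>0$ given the others. If $\mathcal H\subset\mathbf R^N$ and $\dim_p(\mathcal H)\le n\le N$, then for $\delta>0$*
$$\Pr\{\|X-h\|_\infty<\delta/2\text{ for some }h\in\mathcal H\}\le\binom Nn(\delta/\sigma)^{N-n}.$$

**Proof.** Let $p$ be the density of $X$ and $p_I$ that of $\pi_IX$. Conditioning on fewer coordinates can only increase a Gaussian conditional variance. Hence $p(x)\le\sigma^{n-N}p_I(\pi_Ix)$ when $|I|=n$.

For $\xi\in[0,\delta)^N$, let $G_\xi$ be the set of $z\in\mathbf Z^N$ with $\|\xi+\delta z-h\|_\infty<\delta/2$ for some $h\in\mathcal H$. Each such $z$ is the coordinatewise rounding of $(h-\xi)/\delta$. Rounding is monotone, so $\dim_p(G_\xi)\le n$.

Apply Claim 1 to the finite sets $\{z\in G_\xi:p(\xi+\delta z)>u\}$ and integrate over $u>0$. This gives
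$$\sum_{z\in G_\xi}p(\xi+\delta z)\le\sigma^{n-N}\sum_{|I|=n}\ \sum_{z\in\mathbf Z^I}p_I(\pi_I\xi+\delta z).$$
Integration over $\xi$ proves the claim. ■

Let $\mathcal K$ be $\widetilde W_q^r$ or $\mathcal A_q^\beta$, and put $\lambda_j=\max(1,|j|^r)$ or $\lambda_j=\cosh\beta j$, respectively. Let $\mathcal K_0=\{f\in\mathcal K:|\hat f(0)|\le1\}$.

**Lemma 1.** *Let $N=2\nu+1>n$, $k=N-n$, and $\Lambda=\sum_{|j|\le\nu}\lambda_j$. Then*
$$\rho_n(\mathcal K_0,L_q)\ge\frac{ck}{\sqrt q\,\Lambda}\max\Big\{\frac1N,\frac{k}{2N\log(eN/k)}\Big\}^{1/q}.$$

**Proof.** Let $f\in\mathcal T_\nu$ be the centered Gaussian polynomial with covariance
$$\sum_{|j|\le\nu}\sigma_j^2e^{ij(t-t')},\qquad \sigma_j^2=\frac1{64q\lambda_j\Lambda}.$$
The variable $\hat f(0)$ has variance at most $1/(64q)$. So does each value of $f^{(r)}$ in the Sobolev case, and each value of $\varphi$ in the analytic case. A standard Gaussian variable has $L_q$-norm at most $\sqrt q$, so Markov's inequality gives $\Pr\{f\in\mathcal K_0\}\ge3/4$.

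Fix $\tau$ and consider the values of $f$ on the grid $\tau+2\pi l/N$, $1\le l\le N$. Their covariance matrix is circulant, with eigenvalues $N\sigma_j^2$. Its inverse has diagonal entries $N^{-2}\sum\sigma_j^{-2}$. Thus Claim 2 applies to this vector, and to all its subvectors, with $\sigma=N/(8\sqrt q\Lambda)$.

Put
$$R=\log(eN/k),\qquad n_1=\lfloor k/(2R)\rfloor,\qquad k'=k-n_1\ge k/2,\qquad \delta=\frac{k\sigma}{8e^3N}.$$
Since $x\log(eN/x)$ increases on $(0,N]$,
$$\log\binom N{n_1}\le\frac k{2R}(R+\log2R)\le k.$$
Let $\dim_p(\mathcal H)\le n$. By Claim 2, the probability that some $h\in\mathcal H$ satisfies $|f-h|<\delta/2$ at all but at most $n_1$ grid points is at most
$$\binom N{n_1}\binom{N-n_1}{k'}\Big(\frac\delta\sigma\Big)^{k'}\le\Big(\frac{2e^3N\delta}{k\sigma}\Big)^{k'}\le\frac14.$$

Let $\varepsilon>\operatorname{dist}(\mathcal K_0,\mathcal H,L_q)$. Countably many open $\varepsilon$-balls with centers in $\mathcal H$ cover $\mathcal K_0\cap\mathcal T_\nu$. We can therefore choose $h_f\in\mathcal H$ measurably, with $\|f-h_f\|_q<\varepsilon$ whenever $f\in\mathcal K_0$.

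For each $\tau$, with probability at least $1/2$, we have $f\in\mathcal K_0$ and $|f-h_f|\ge\delta/2$ at $n_1+1$ or more grid points. Averaging over $f$ and $\tau$ gives
$$N\varepsilon^q\ge\tfrac12(n_1+1)(\delta/2)^q,$$
and the lemma follows. ■

It suffices to prove the theorem for $n=2m$. For $\mathcal A_q^\beta$ take $\nu=m$. Then $k=1$, and $\Lambda$ is at most $e^{\beta m}$ times a constant depending on $\beta$.

For $\widetilde W_q^r$ take $\nu=m+\lfloor m/r\rfloor$. Then $k\ge m/r$, $N\le5m$, and $\nu^r\le em^r$. Hence
$$\Lambda\le1+2\nu^r+\frac{2\nu^{r+1}}{r+1}\le \frac{Cm^{r+1}}r.$$
Lemma 1 now gives Theorem 1, even for the subclasses $\mathcal K_0$. ■

### 3.2. *Proof of Theorem* 2

We prove a statement that uses only the rate of trigonometric approximation near degree $m$.

**Lemma 2.** *Let $1\le q<\infty$, $\beta>0$, and $1\le s\le\beta m$. Let $\mathcal K$ be the set of $f\in L_q(\mathbf T)$ with*
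$$E_j(f)\le e^{2s(m-j)/m}\quad(m/2\le j\le m),\qquad E_j(f)\le e^{-s(j-m)/(2m)}\quad(m\le j\le2m). \tag{3}$$
*There is a set $\mathcal H$ of trigonometric polynomials such that the difference of any two distinct members has at most $2m-2$ zeros on $\mathbf T$, and*
$$\operatorname{dist}(\mathcal K,\mathcal H,L_q)\le C(\beta)\,e^{-c_4\sqrt{(\log s)/q}}.$$

The bounds $E_j(f)\le(m/j)^r$ imply (3) with $s=r$. By (1), the lemma therefore applies to $\frac2\pi m^r\widetilde W_q^r$, with $\beta=1$.

For $f\in\mathcal A_q^\beta$, truncating the Fourier series gives $E_j(f)\le4e^{-\beta j}/(1-e^{-\beta})$. After normalization this implies (3) with $s=\beta m$. The finitely many $m$ with $\beta m<1$ are absorbed in $c_5$. Thus Lemma 2 and Property 1 imply Theorem 2.

We prepare the proof of Lemma 2 with five claims. Write $w=t+iy$, and let $P_y$ be the Poisson kernel of the upper half-plane. Let $\langle x\rangle$ be the distance from $x$ to $\mathbf Z$.

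An *analytic polynomial* is a polynomial in $e^{iw}$. If $u$ is one and its spectrum lies in $[M,\infty)$, then for $y\ge0$
$$\|u(\cdot+iy)\|_p\le e^{-My}\|u\|_p,\qquad p=1,\infty. \tag{4}$$
Fix $\gamma=6^{-4}$.

**Claim 3.** *For every $J\ge1$ there are $2^J$ vectors in $[0,1)^J$ such that any two of them satisfy $\prod_{p=1}^J\langle\theta_p-\theta'_p\rangle\ge\gamma^{J/2}$.*

**Proof.** We have $\int_0^1\langle x\rangle^{-1/2}dx<3$. By Markov's inequality, one vector excludes a set of measure at most $(3\gamma^{1/4})^J=2^{-J}$. Choose the vectors successively. ■

**Claim 4.** *Let $O(w)$ be a polynomial of degree at most $2\nu$ in $z=e^{iw}$, with no zeros in $|z|<1$. Then $U(t,y)=\log|O(t+iy)|+\nu y$ is nondecreasing in $y\ge0$. Moreover, if $\eta>0$ and $t_0\le t\le t_0+\eta$, then*
$$U(t,\eta)\ge\min\{U(t_0,0),\,U(t_0+\eta,0)\}.$$

**Proof.** We have $G:=\partial_yU=\nu-\sum_\zeta\operatorname{Re}\frac z{z-\zeta}$, where $\zeta$ runs over the zeros. Each term is at most $1/2$, so $G$ is a nonnegative harmonic function in the half-plane. Harnack's inequality gives $|\nabla G|\le G/y$.

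Let $G_*$ be the maximum of $G(\cdot,\eta)$ on $[t_0,t_0+\eta]$. For $t$ in this interval and $0<y\le\eta$,
$$G(t,y)\ge(y/\eta)G(t,\eta)\ge yG_*/(e\eta).$$
Hence $U(t,\eta)\ge U(t,0)+\eta G_*/(2e)$ at both endpoints.

At height $\eta$ we also have $|\partial_t^2U|=|\partial_yG|\le G_*/\eta$. So $U(\cdot,\eta)$ differs from its linear interpolant on the interval by at most $\eta G_*/8$. Since $2e<8$, the claim follows. ■

Let $b\ge8$ be an absolute integer, to be fixed in the next claim. Given an integer $M\ge1$ and an even integer $L\ge4$, put $M_l=Mb^l$. The *nodes* associated with $M$ and $L$ are the points
$$w=\frac{2\pi p}{M_{l-1}}+\frac i{M_l},\qquad p\in\mathbf Z,\quad1\le l\le L.$$
We call $l$ the level of the node.

**Claim 5.** *If $b$ is large enough, the following holds. For every $\alpha>0$ and all $2\pi$-periodic real data $x_w$ on the nodes, there is an analytic polynomial $u$ with spectrum in $[M_1,3M_L]$ such that*
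$$\big\langle x_w+\alpha^{-1}y\operatorname{Re}u'(w)\big\rangle\le\gamma/4\quad\text{at every node }w=t+iy, \tag{5}$$
$$\|u\|_\infty\le CL\alpha,\qquad \operatorname{mes}\{t:|u(t)|>R\}\le4e^{-cR^2/(L\alpha^2)}\quad(R>0). \tag{6}$$

**Proof.** The function
$$\phi_l(w)=e^{2iM_lw}\Big(\frac{\sin(M_lw/2)}{M_l\sin(w/2)}\Big)^2$$
has spectrum in $(M_l,3M_l)$, and its coefficients are nonnegative with sum 1. Hence $|\phi_l'(i/M_l)|\ge3e^{-3}M_l$. Let $\psi_l$ be the multiple of $\phi_l$ with $\psi_l'(i/M_l)=M_l$.

For $|t|\le\pi$ and $0\le y\le2/M_l$ we have $|\psi_l(t+iy)|\le C\min\{1,(M_lt)^{-2}\}$. By Cauchy's estimate, $|\psi_l'(t+i/M_l)|/M_l$ obeys the same bound. These constants do not depend on $b$.

For $l=1,\dots,L$ in turn, define
$$u^{(l)}(w)=\sum_{p=1}^{M_{l-1}}\xi_{l,p}\,\psi_l(w-2\pi p/M_{l-1}).$$
Choose $\xi_{l,p}\in[-\alpha/2,\alpha/2]$ so that, at the corresponding node,
$$x_w+\alpha^{-1}\Big(y\operatorname{Re}\sum_{l'<l}(u^{(l')})'(w)+\xi_{l,p}\Big)\in\mathbf Z.$$
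Then $\|u^{(l)}\|_\infty\le C\alpha$. Put $u=\sum_lu^{(l)}$.

At a node of level $l$, the other terms of that level contribute at most $Cb^{-2}$ to (5). By (4) and Cauchy's estimate, the later levels contribute at most $C\sum_{p\ge1}e^{-b^p/2}$. Fix $b$ so that the total is at most $\gamma/4$.

The first bound in (6) is clear. For the second, let $X_l=\operatorname{Re}u^{(l)}$, so that $|X_l|\le\alpha':=C\alpha$. Since $M_l>3\sum_{l'<l}M_{l'}$, every nonempty product of distinct $X_l$ has mean zero. Multiply the inequalities
$$e^{\lambda X_l}\le\cosh\lambda\alpha'+(X_l/\alpha')\sinh\lambda\alpha'$$
and integrate. This gives $\int e^{\lambda\operatorname{Re}u}\le e^{L(\lambda\alpha')^2/2}$ for real $\lambda$. The same holds for $\operatorname{Im}u$, and Markov's inequality gives (6). ■

We use the hyperbolic metric $|dw|/y$. Let $w_0$ have height $1/M_{L/2}$, and let $\Omega(w_0)$ be the closed hyperbolic disc of radius $L/4$ about $w_0$. Its points satisfy
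$$1/M_L\le y\le1/M_1,\qquad|t-\operatorname{Re}w_0|\le1/M_1. \tag{7}$$

**Claim 6.** *There is an absolute constant $c_6>0$ with the following property. Suppose that $F$ is analytic near $\Omega(w_0)$, that $|F|\ge\alpha$ on $\Omega(w_0)$, and that $y|F'(w)|\ge\gamma\alpha/2$ at all nodes in $\Omega(w_0)$. Then $|F(w_0)|\ge c_6L\alpha$.*

**Proof.** Every point of $\Omega(w_0)$ is within distance $\varrho=\log b+\pi b$ of a node. Suppose that the disc of radius $2\varrho$ about $w$ lies in $\Omega(w_0)$, and let $\mu\ge\alpha$ be the minimum of $|F|$ on this disc. There $U=\log(|F|/\mu)$ is nonnegative and harmonic. Put $\delta=U(w)$.

At a node within distance $\varrho$ of $w$, Harnack's inequality gives $U+y|\nabla U|\le C\delta$. Since $|F'|=|F||\nabla U|$, we obtain
$$\gamma\alpha/2\le C\mu\delta e^{C\delta}.$$
If $\delta\le1$, this gives $\mu\delta\ge c\alpha$. If $\delta>1$, then $\mu\delta\ge\alpha$. In both cases $|F(w)|=\mu e^\delta\ge\mu+c\alpha$.

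Move from $w$ to a point where the minimum $\mu$ is attained. Starting at $w_0$, we can make $\lfloor L/(8\varrho)\rfloor$ such moves. Thus $|F(w_0)|\ge\alpha+c\alpha\lfloor L/(8\varrho)\rfloor$. ■

**Claim 7.** *Let $A>0$ and $\alpha=2A/(c_6L)$, and let $u$ be given by Claim 5. There is an analytic polynomial $v$ with spectrum in $[M_1,6M_L]$ such that*
$$\|u-v\|_\infty\le A/32,\qquad\|v\|_\infty\le CA,\qquad\|v\|_q\le CAe^{-c_7L/q},$$
*where $c_7>0$ is absolute.*

**Proof.** Put $R=A/96$. Let $\Psi$ be the periodic analytic function in the upper half-plane whose real part is the Poisson integral of $\log^+(|u|/R)$ and whose imaginary part has mean zero. By (6), $\log^+(|u|/R)$ is bounded by $C$ and is supported on a set of measure at most $4e^{-cL}$. Hence $\|\Psi\|_2\le Ce^{-cL}$.

The function $g=ue^{-\Psi}$ has spectrum in $[M_1,\infty)$ and satisfies $|g|\le R$. Since $\operatorname{Re}\Psi\ge0$, we have $|u-g|\le CA\min(1,|\Psi|)$. It follows that $\|u-g\|_q\le CAe^{-c_7L/q}$.

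Let $\mathcal V$ be the de la Vallée Poussin operator that reproduces degree $3M_L$ and has values of degree at most $6M_L$. Its norm is at most 3 on every $L_p$. Take $v=\mathcal V(u-g)=u-\mathcal Vg$. ■

We now prove Lemma 2.

**Step 1. Parameters.** Put
$$\ell=\lfloor c_4\sqrt{(\log s)/q}\rfloor,\qquad\varepsilon=e^{-\ell},\qquad S=10^8\ell,\qquad L=2\lceil q/c_7\rceil S.$$
Since $(2S+1)L\le Cq\ell^2$, we can fix the absolute constant $c_4\le1$ so that $b^{(2S+1)L}\le\sqrt s$.

If $\ell$ is bounded in terms of $\beta$, then $\mathcal H=\mathcal T_{m-1}$ proves the lemma. So we assume throughout that $\ell$ is large, and in particular that $\ell\ge\beta$. Note that $s\ge e^{\ell^2}$. Put
$$k=\lceil2\ell m/s\rceil,\qquad\nu=m+k,\qquad J=8k\ell,\qquad N=\lfloor m/2\rfloor,\qquad\eta=2\pi/N.$$
Then
$$2\ell\le sk/m\le3\ell,\qquad Jb^{(2S+1)L}\le m/2,\qquad\nu\eta\le40. \tag{8}$$
Define
$$A_j=2^{S+1-j}\gamma e^{-40}\varepsilon\quad(1\le j\le S+1),\qquad\alpha_j=\frac{2A_j}{c_6L}\le \frac{A_j}8.$$
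For $1\le j\le S$, the *nodes of stage $j$* are those associated with $M=Jb^{(2j-1)L}$ and $L$. Divide $\mathbf T$ into $J$ equal half-open arcs, called *blocks*. For $h\in\mathcal T_\nu$, let $Z_h(w)=e^{i\nu w}h(w)$, which is an analytic polynomial.

**Step 2. The manifold.** Give the $2k$-dimensional space $\mathcal T_{\nu-1}/\mathcal T_{m-1}$ the quotient $L_q$-norm. Its ball of radius 2 has an $\varepsilon$-net with at most $(5/\varepsilon)^{2k}\le2^J$ elements, which we call *labels*. Assign distinct vectors from Claim 3 to distinct labels. Regard each vector as a function $\theta(t)$ that is constant on blocks.

Let $f\in\mathcal K$. By (3) and (8), $E_m(f)\le1$ and $E_\nu(f)\le\varepsilon$. So there is $h_0\in\mathcal T_{\nu-1}$ with $\|f-h_0\|_q\le2\varepsilon$ whose residue class is a label. Let $\theta$ be the function assigned to this label.

For $j=1,\dots,S$ in turn, use Claim 5 to choose $u_j$ so that $F_j=Z_{h_{j-1}}+u_j$ satisfies
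$$\big\langle\alpha_j^{-1}y\operatorname{Re}F_j'(w)-\theta(t)\big\rangle\le\gamma/4\quad\text{at all nodes of stage }j. \tag{9}$$
Let $v_j$ be given by Claim 7 with $A=A_j$, and put
$$h_j(t)=h_{j-1}(t)+2\operatorname{Re}\big(e^{-i\nu t}v_j(t)\big).$$

Finally, let $t_p=p\eta$ and define
$$h(t)=h_S(t)+\sum_{p=1}^N\xi_p\Big(\frac{\sin(N(t-t_p)/2)}{N\sin((t-t_p)/2)}\Big)^2.$$
These kernels are nonnegative, have sum 1, and take the values 0 and 1 on the grid. Choose $|\xi_p|\le\varepsilon$ so that
$$h(t_p)\in\varepsilon(\theta(t_p)+\mathbf Z)\quad\text{for all }p. \tag{10}$$
Let $\mathcal H$ be the set of all $h$ obtained in this way, one for each $f\in\mathcal K$.

Since $e^{-c_7L/q}\le4^{-S}$,
$$\|f-h\|_q\le3\varepsilon+C4^{-S}\sum_jA_j\le4\varepsilon. \tag{11}$$
This is the error bound required in the lemma. The spectrum of each $v_j$ lies in $[k+1,m]$, so $h-h_0\in\mathcal T_{m-1}$. Thus $h$ keeps its label.

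We need one more property of $h$. On the real line, $Z_{h_j}-Z_{h_{j-1}}=v_j+e^{2i\nu t}\overline{v_j}$. By (8), the analytic polynomial $Z_h-F_j-(v_j-u_j)$ therefore has spectrum in $[Jb^{(2j+1)L},\infty)$. Its sup-norm is at most $CA_j$. By (4) and Claim 7,
$$|Z_h-F_j|\le A_j/32+CA_je^{-b^L}\le A_j/16\qquad\text{for }y\ge1/(Jb^{2jL}). \tag{12}$$

**Step 3. A difference with too many zeros.** Let $h\ne\tilde h$ belong to $\mathcal H$, and put $D=h-\tilde h$. If their labels agree, then $D\in\mathcal T_{m-1}$, so $D$ has at most $2m-2$ zeros.

Suppose that the labels differ and that $D$ has more than $2m-2$ zeros on $\mathbf T$. We shall reach a contradiction. As a polynomial in $z=e^{iw}$, the function $Z=Z_D$ has its nonzero roots symmetric in the unit circle. Counting multiplicities, at least $2m$ roots lie on the circle. Hence at most $\nu-m=k$ lie in the open disc, including any at the origin. Write
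$$Z=BO,$$
where $B$ is a Blaschke product of degree at most $k$ and $O$ is as in Claim 4. Then $|O|=|D|$ on the real line, and $\log|O(\cdot+iy)|=P_y*\log|D|$. Put $\Gamma=-\log|B|\ge0$.

Let $\Delta(t)=\langle\theta(t)-\tilde\theta(t)\rangle$. By Claim 3, $\Delta\ge\gamma$ on at least half of the blocks. Each block contains at most $2N/J$ grid points, so Claim 3 also gives
$$\frac1N\sum_{p=1}^N\log\frac1{\Delta(t_p)}\le C.$$
By (10), $|D(t_p)|\ge\varepsilon\Delta(t_p)$. Claim 4 and (8) then give
$$|O(t+i\eta)|\ge e^{-40}\varepsilon\min\{\Delta(t_p),\Delta(t_{p+1})\},\qquad t_p\le t\le t_{p+1}. \tag{13}$$

Put $\chi(t)=\log^+(A_{S+1}/|O(t+i\eta)|)$. We have
$$\int\chi\le C,\qquad\int\log^+(\varepsilon/|D|)\le C. \tag{14}$$
The first bound follows from (13). The second follows from the first because, in the notation of Claim 4, $U(t,\eta)-U(t,0)$ is nonnegative and has mean $\nu\eta$.

For $y\ge\eta$ define
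$$Q(t+iy)=(P_{y-\eta}*\chi)(t),\qquad V=\log(|O|/A_{S+1})+Q.$$
The function $V$ is bounded, nonnegative, and harmonic in $y>\eta$. We shall obtain incompatible lower and upper bounds for it.

**Step 4. Good blocks.** Put $Y=1/(Jb^L)$. For a block $I$, let $I^*$ be its middle half and let
$$\mathcal R_I=\{t+iy:t\in I^*,\ \eta\le y\le Y\}.$$
Call $I$ *good* if $\Delta\ge\gamma$ on $I$ and $Q+\Gamma\le1/5$ on $\mathcal R_I$. We show that at least $J/4$ blocks are good.

At least $J/2-k$ blocks have $\Delta\ge\gamma$ and contain the real part of no zero of $B(w)$. Let $I$ be such a block, let $w\in\mathcal R_I$, and let $t'\in I$.

By (13), $\chi$ vanishes within distance $1/J$ of $I^*$. Comparing Poisson kernels gives
$$Q(w)\le CYJ\,(P_{1/J}*\chi)(t').$$

Next, let $\zeta$ run over all zeros of $B(w)$ in the upper half-plane, and let $k_0$ be the order of $B$ at $z=0$. We have $|w-\zeta|\ge\pi/(2J)$, and hence $|t'-\zeta|\le C|w-\zeta|$. Therefore
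$$\Gamma(w)=k_0y+\frac12\sum_\zeta\log\Big(1+\frac{4y\operatorname{Im}\zeta}{|w-\zeta|^2}\Big)\le CY\Big(k_0+\sum_\zeta\frac{2\operatorname{Im}\zeta}{|t'-\zeta|^2}\Big)=CY|B'(t')|.$$

The mean of $|B'|$ is $\deg B\le k$. So the sum of the two majorants, as a function of $t'\in\mathbf T$, has mean at most $Cb^{-L}$. On a block $I$ as above that is not good, this sum exceeds $1/5$ everywhere. There are thus at most $Cb^{-L}J$ such blocks. Since $k/J=1/(8\ell)$, at least $J/4$ blocks are good.

**Step 5. A lower bound for $V$.** Fix a good block $I$. For $1\le j\le S+1$, let $I_j$ be the concentric interval of half-length
$$\frac{\pi}{4J}\Big(1+\frac{j-1}S\Big).$$
Thus $I_{S+1}=I^*$, and $I_1$ is the middle quarter of $I$. Put $\eta_j=1/(Jb^{(2j-1/2)L})$ for $j\le S$, and $\eta_{S+1}=\eta$. We prove by downward induction that
$$|O(t+i\eta_j)|\ge A_j\qquad(t\in I_j). \tag{15}$$
For $j=S+1$ this follows from (13).

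Assume (15) for $j+1$. Take $w_0\in I_j+i\eta_j$, and let $\Omega=\Omega(w_0)$ be the disc for stage $j$. By (7), $\Omega$ lies in $\mathcal R_I$, at heights at least $1/(Jb^{2jL})>\eta_{j+1}$. The real parts of its points lie in $I_{j+1}$, at distance at least $1/(2JS)$ from the endpoints.

Consequently, in the half-plane $y>\eta_{j+1}$, the segment $I_{j+1}+i\eta_{j+1}$ has harmonic measure at least $1-2Sb^{-L}$ from every point of $\Omega$. We have $V\ge(S-j)\log2$ on this segment and $V\ge0$ elsewhere. Hence on $\Omega$
$$V\ge(S-j)\log2-2S^2b^{-L}\ge(S-j)\log2-\tfrac1{10}.$$
Since $\log|Z|=\log A_{S+1}+V-Q-\Gamma$, it follows that
$$|Z|\ge e^{-3/10}A_{j+1}\ge A_j/4\quad\text{on }\Omega.$$

Let $F=F_j-\tilde F_j$, where $\tilde F_j$ belongs to the construction of $\tilde h$. By (12), $|Z-F|\le A_j/8$ on $\Omega$. So $|F|\ge A_j/8\ge\alpha_j$ there. By (9) and $\Delta\ge\gamma$, we also have $y|F'|\ge\gamma\alpha_j/2$ at the nodes of stage $j$ in $\Omega$.

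Claim 6 now gives $|F(w_0)|\ge c_6L\alpha_j=2A_j$. Therefore $|O(w_0)|\ge|Z(w_0)|\ge A_j$, which proves (15).

Take $j=1$ in all good blocks. Then $V(t+i\eta_1)\ge S\log2$ on a set of measure at least $1/16$. The Poisson integral of the indicator of this set takes values in $[0,1]$ and has mean at least $1/16$. It is therefore at least $1/32$ on a set of measure at least $1/32$. Since $S\log2/32>2\cdot10^6\ell$, we obtain
$$\operatorname{mes}\{t:V(t+iy)\ge2\cdot10^6\ell\}\ge1/32\qquad\text{for every }y\ge Y. \tag{16}$$

**Step 6. An upper bound for $V$.** Take $y=1000s/m$, which exceeds $Y$ by (8). Put $p_0=\lfloor m/(2k)\rfloor$. By (3) and (11), for $0\le p\le p_0$ there are $T_p\in\mathcal T_{m-pk-1}$ with
$$\|D-T_p\|_1\le4e^{2spk/m}.$$
Write $D=D_0+D_1$, where $D_0=T_{p_0}$. Then $\|D_1\|_1\le4e^s$, and
$$D_1=(D-T_0)+\sum_{p<p_0}(T_p-T_{p+1}).$$
Applying (4) to each term gives
$$\|Z_{D_1}(\cdot+iy)\|_1\le4+8\sum_{p\ge1}e^{2spk/m-pky}\le5. \tag{17}$$

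The spectrum of $Z_{D_0}$ lies in $[m/2,\infty)$. On the real line $\log|D_0|\le\log|D|+\psi$, where $\psi=\log(1+|D_1|/|D|)$. By subharmonicity,
$$|Z_{D_0}(t+iy)|\le|O(t+iy)|\exp\big(-my/2+(P_y*\psi)(t)\big). \tag{18}$$
By Jensen's inequality and (14),
$$\int\psi\le\log(1+\|D_1\|_1/\varepsilon)+\int\log^+(\varepsilon/|D|)\le2s.$$
Jensen's formula shows that $\Gamma(\cdot+iy)$ has mean at most $ky\le3000\ell$.

Apply Markov's inequality four times. Outside a set of $t$ of measure at most $4/200<1/32$, we have at height $y$
$$Q\le C,\qquad\Gamma\le6\cdot10^5\ell,\qquad P_y*\psi\le400s,\qquad|Z_{D_1}|\le1000.$$
At such points, (18) gives
$$e^{-6\cdot10^5\ell}|O|\le|Z|\le e^{-100s}|O|+1000.$$
Since $s\ge e^{\ell^2}$, it follows that $\log|O|\le6\cdot10^5\ell+C$. Hence $V\le10^6\ell$ at these points, contradicting (16).

Thus $D$ has at most $2m-2$ zeros. Together with (11), this proves Lemma 2 and Theorem 2. ■

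### 3.3. *Proof of the Corollary, and the Uniform Norm*

Let $g\in\widetilde W_q^r$ with $|\hat g(0)|\le1$. Then $(2\pi)^{-r}g(2\pi x)$ belongs to $W_q^{r,1}$, because $\|\phi\|_q\le\frac12\|\phi'\|_q$ for 1-periodic $\phi$ of mean zero. Theorem 1 was proved for this subclass of $\widetilde W_q^r$. The lower bound in (2) holds for it as well, since it contains the ball of radius $m^{-r}$ in $\mathcal T_m$.

Take $m=\lceil n/2\rceil$. For $n\ge2r$ we have $(2\pi m)^{-r}\ge e^{-1}(\pi n)^{-r}$, and both lower bounds follow.

For the upper bound put $\omega=1+1/r$. Extend $f\in W_q^{r,1}$ to an $\omega$-periodic function by inserting on $[1,\omega]$ the Hermite polynomial of degree at most $2r-1$ that matches the derivatives of order less than $r$. These derivatives are bounded by 2, so the inserted polynomials form a relatively compact set.

Let $g(t)=(2\pi/\omega)^rf(\omega t/2\pi)$. Then $g^{(r)}$ is the sum of a function of norm at most 1 and a function from a fixed compact subset of $L_q$. Hence $E_j(g^{(r)})\le2$ for $j\ge j_0(r,q)$, and (1) gives $E_j(g)\le\pi j^{-r}$.

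Apply Lemma 2 to $m^rg/\pi$, with $s=r$ and $m=\lceil n/2\rceil\ge\max(r,2j_0)$. Rescale and restrict the approximants to $[0,1]$. This does not increase their pseudo-dimension. Since $\omega^r\le e$, the upper bound follows. ■

**Remark.** A classical spline argument (see [12]) shows that there is no gain for $q=\infty$. Let $\Phi$ be the Euler spline, which has mean zero and $\Phi^{(r)}=\operatorname{sgn}\sin mt$. It takes the values $\pm K_rm^{-r}$ alternately at $2m$ points $x_j$. Let $g$ belong to the $2m$-dimensional space of periodic splines of degree $r$ with the same knots, and suppose that $|g(x_j)|<K_rm^{-r}$ for all $j$.

For $|\lambda|\le1$, the function $\Phi+\lambda g$ has $2m$ sign changes. By Rolle's theorem, so does its $r$th derivative. None of the $2m$ values of that step function can therefore vanish, and hence $\|g^{(r)}\|_\infty<1$.

By scaling, a spline vanishing at all $x_j$ is zero. So all data of modulus less than $K_rm^{-r}$ are interpolated by members of $\widetilde W_\infty^r$. A manifold at distance less than $K_rm^{-r}$ from the class must then shatter the points $x_j$, moved slightly to avoid a null set. Together with (1) and Property 1, this gives $\rho_{2m-1}(\widetilde W_\infty^r,L_\infty)=K_rm^{-r}$.

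## References

1. E. M. Achour, A. Foucault, S. Gerchinovitz, F. Malgouyres (2022): *A general approximation lower bound in $L^p$ norm, with applications to feed-forward neural networks*. arXiv:2206.04360.
2. K. Azuma (1967): *Weighted sums of certain dependent random variables*. Tôhoku Math. J., **19**:357–367.
3. J. Bourgain (1984): *New Banach space properties of the disc algebra and $H^\infty$*. Acta Math., **152**:1–48.
4. R. A. DeVore, R. Howard, C. Micchelli (1989): *Optimal nonlinear approximation*. Manuscripta Math., **63**:469–478.
5. R. A. DeVore, G. G. Lorentz (1993): Constructive Approximation. Berlin: Springer-Verlag.
6. Dinh Dũng (2001): *Non-linear approximations using sets of finite cardinality or finite pseudo-dimension*. J. Complexity, **17**:467–492.
7. Nguyen Manh Cuong (2019): *Nonlinear approximations of functions having mixed smoothness*. J. Comput. Sci. Cybernet., **35**(2):119–134.
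8. D. Haussler (1995): *Sphere packing numbers for subsets of the Boolean n-cube with bounded Vapnik–Chervonenkis dimension*. J. Combin. Theory, Ser. A, **69**:217–232.
9. D. Haussler, P. M. Long (1995): *A generalization of Sauer's lemma*. J. Combin. Theory, Ser. A, **71**:219–240.
10. A. N. Kolmogorov (1936): *Über die beste Annäherung von Funktionen einer gegebenen Funktionenklasse*. Ann. of Math., **37**:107–110.
11. V. Maiorov, J. Ratsaby (1999): *On the degree of approximation by manifolds of finite pseudo-dimension*. Constr. Approx., **15**:291–300.
12. A. Pinkus (1985): n-Widths in Approximation Theory. Berlin: Springer-Verlag.
13. J. Ratsaby, V. Maiorov (1997): *On the value of partial information for learning from examples*. J. Complexity, **13**:509–544.
14. M. Rudelson, R. Vershynin (2006): *Combinatorics of random processes and sections of convex bodies*. Ann. of Math., **164**:603–648.
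15. H. Y. Tan, S. Mukherjee, J. Tang, C.-B. Schönlieb (2024): *Blessing of dimensionality for approximating Sobolev classes on manifolds*. arXiv:2408.06996.
16. V. M. Tikhomirov (1960): *Diameters of sets in function spaces and the theory of best approximations*. Russian Math. Surveys, **15**(3):75–111.
17. G. Weiss, M. Weiss (1963): *On the Picard property of lacunary power series*. Studia Math., **22**:221–245.
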